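\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Stable Invariant Embeddings in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dym and Gortler showed that $2D+1$ random members of a strongly separating semi-algebraic family of invariants separate the orbits of a $D$ dimensional domain. Their theorem does not say how far apart the orbits are placed.

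We prove a quantitative theorem with the same number of invariants and no further assumptions. Except with probability $O(\epsilon^{m-2D})$, a sample of $m>2D$ invariants separates every pair of points at least as well as all the invariants in some cube of parameters of side $\epsilon$. This gives a necessary and sufficient condition for $2D+1$ generic invariants to be lower Lipschitz.

As an application, for every compact group $G\leq O(N)$, a generic bank of $2\dim(\RR^N/G)$ max filters is a bi-Lipschitz embedding of $\RR^N/G$, and its distortion satisfies a polynomial tail bound. Neither the number of filters nor the exponent of the tail can be improved in general. We also give an injective max filter bank which is not bi-Lipschitz, answering a question of Cahill, Iverson, Mixon and Packer. Finally, we show that parameters with polynomially many bits suffice for all semi-algebraic families, a case left open by Dym and Gortler.
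\end{abstract}

A standard way to learn a function which is invariant to a group $G$ is to apply a fixed invariant map $P:\M\to\RR^m$ to the data, and to train a general purpose model on the output. If $P$ separates orbits then no information is lost. Dym and Gortler \cite{DG} gave a general method for finding such maps with $m$ small. They start from a semi-algebraic family of invariants $p(x,w)$ in which any two distinct orbits are separated by almost every parameter $w$. They prove that when $m=2\dim(\M)+1$, the map
\begin{equation}\label{eq:P}
P_W(x)=\big(p(x,w_1),\ldots,p(x,w_m)\big)
\end{equation}
separates all orbits, for almost every $W=(w_1,\ldots,w_m)$.

Separation alone is a weak guarantee. To search for nearest neighbors in feature space, or to write a Lipschitz invariant function as a Lipschitz function of the features, one needs an inequality
\begin{equation}\label{eq:lower}
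\|P_W(x)-P_W(y)\|\geq \alpha\,\rho(x,y)\qquad\forall x,y\in\M,
\end{equation}
where $\alpha>0$ and $\rho$ measures the distance between orbits. We then call $P_W$ \emph{lower Lipschitz} with respect to $\rho$. This does not follow from separation even on compact domains, because the ratio of the two sides can tend to zero as two orbits approach each other.

\textbf{Goal:} Determine when random invariants satisfy \eqref{eq:lower}, and control the law of $\alpha$, using no more invariants than are used for separation.

\subsection{Main results}
Our main result, Theorem~\ref{thm:main}, can be described as follows. Let $p$ be any semi-algebraic family of invariants, let $D$ be the dimension of $\M$ (or of a subset meeting every orbit), and draw $m>2D$ parameters uniformly from a cube. With probability at least $1-C\epsilon^{m-2D}$, \emph{every} pair $x,y$ has a cube $Q$ of parameters, of side $\epsilon$, such that
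$$\max_{1\leq i\leq m}|p(x,w_i)-p(y,w_i)|\ \geq\ \sup_{w\in Q}|p(x,w)-p(y,w)|.$$
The theorem of \cite{DG} is the case where the left hand side is zero. In general, the inequality reduces the stability of $2D+1$ invariants to the stability of a continuum of invariants, which can be checked by calculus. The resulting criterion for \eqref{eq:lower} is necessary as well as sufficient.

\begin{example}\label{ex:Od}
Let $O(d)$ act on point clouds $X\in\RR^{d\times n}$, $n\geq d$, and let $\rho(X,Y)=\min_{R\in O(d)}\|RX-Y\|_F$. The invariants $\|Xw\|^2$ used in \cite{DG} separate orbits, but they are quadratic and so violate \eqref{eq:lower} near the origin. Consider instead
$$h(X,T)=\max_{R\in O(d)}\langle RX,T\rangle,\qquad T\in\RR^{d\times n},$$
which is the sum of the singular values of the $d\times d$ matrix $XT^\top$. Its gradient in $T$ is a point of the orbit of $X$. So the gradient of $h(X,\cdot)-h(Y,\cdot)$ has norm at least $\rho(X,Y)$ almost everywhere. A semi-algebraic function of bounded complexity cannot oscillate often, and therefore on every cube of side $\epsilon$ this difference reaches a size proportional to $\epsilon\rho(X,Y)$. Our theorem now shows that $2nd-d(d-1)$ generic matrices $T$ give a bi-Lipschitz embedding.
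\end{example}

The function $h$ is a \emph{max filter} \cite{CIMP}, and the argument works for every compact $G\leq O(N)$. Writing $c=\dim(\RR^N/G)$, we prove:
\begin{enumerate}
\item A generic bank of $m\geq 2c$ max filters is bi-Lipschitz, and a random one has distortion larger than $t$ with probability $O(t^{-(m-2c+1)})$ (Theorem~\ref{thm:max}).
\item For some groups both the number $2c$ and the exponent $m-2c+1$ are exact (Proposition~\ref{prop:sharp}).
\item An injective max filter bank need not be bi-Lipschitz (Proposition~\ref{prop:counter}). Thus stability is not an automatic consequence of separation.
\end{enumerate}
Table~\ref{table} compares the first statement with earlier ones. We also prove a stable version of generic separation by $D+1$ invariants (Theorem~\ref{thm:generic}), and a finite precision version of the main theorem (Theorem~\ref{thm:bits}).

\begin{table}[t]
\centering
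\begin{tabular}{l l l}
\hline
Compact group $G\leq O(N)$ & Earlier guarantee & Theorem~\ref{thm:max}\\
\hline\hline
finite (so $c=N$) & bi-Lipschitz, $m\geq 2N$ \cite{CIMP,BT} & bi-Lipschitz, $m\geq 2c$\\
nonzero orbits of equal dimension & bi-Lipschitz, $m>2\chi(c-1)$ \cite{Q} & bi-Lipschitz, $m\geq 2c$\\
arbitrary & injective \cite{MQ}; locally stable at & bi-Lipschitz, $m\geq 2c$\\
 & orbits of maximal dimension \cite{Q} & \\
\hline
\end{tabular}
\caption{Guarantees for $m$ generic max filters. The integer $\chi\geq1$ depends on the stabilizers of the action, and is unbounded already for circle actions on $\CC^2$.}
\label{table}
\end{table}

\subsection{Related work}
\paragraph{Separation by few measurements}
The dimension count in \cite{DG} comes from phase retrieval \cite{BCE}, and a similar $2D+1$ theorem for parameter identification is due to Sontag \cite{Sontag}. Cahill, Iverson, Mixon and Packer \cite{CIMP} observed that homogeneity saves one invariant. Counting by the dimension of the quotient is also a known idea \cite{Dufresne,Q}. We use both refinements. The finite witness theorem of Amir et al.\ \cite{Amir} extends separation to $\sigma$-subanalytic families, a larger class than we treat, and Alberti et al.\ \cite{Alberti} prove a version for analytic inverse problems. The conclusion of these $2D+1$ theorems is injectivity. The recent preprint \cite{Single} proves Lipschitz stability for inverse problems with random measurements, without a bound on the law of the constants.

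\paragraph{Stable invariants}
The quotient $\RR^N/G$ by a compact group is known to have some bi-Lipschitz Euclidean embedding \cite{Zolotov,BDMQV}. Generic linear projections can reduce the dimension of a semi-algebraic embedding while keeping it bi-Lipschitz \cite{BFJ} (see also \cite{CCC}), but the large embedding must be computed first. Max filters avoid this step. Problem 19 of \cite{CIMP} asks whether every injective max filter bank is bi-Lipschitz. Balan and Tsoukanis \cite{BT} proved this for finite groups, and the compact case is listed as open in \cite{Q,BDMQV}. Mixon and Qaddura \cite{MQ} proved generic injectivity for compact groups.

The work closest to our application is that of Qaddura \cite{Q}. It shows that more than $2\chi(c-1)$ generic max filters are locally lower Lipschitz at orbits of maximal dimension, and are bi-Lipschitz if all nonzero orbits have that dimension. We remove the restriction on the orbits and the factor $\chi$. When $\chi=1$ the count in \cite{Q} is smaller than ours by one.

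\paragraph{Hitting sets and tubes}
Small test sets for algebraic families go back to Heintz and Schnorr \cite{HS}. Koiran \cite{Koiran} constructs witness sequences for semi-algebraic families, and Forbes and Shpilka \cite{FS} study robust hitting sets for polynomials, which are close in spirit to Definition~\ref{def:dom}. Bounding the tail of a condition number by the volume of a tube is a classical strategy \cite{Demmel}, and the volume estimate we use is a standard one of Vitushkin type \cite{YC}. The new step is Lemma~\ref{lem:near}. It applies the dimension count to the boundaries of suitable sublevel sets, where \cite{DG} applies it to zero sets.

\textbf{Paper organization}
Section~\ref{sec:main} contains the main theorem, its proof, and two ways of applying it. Section~\ref{sec:max} treats compact groups. Generic separation is the subject of Section~\ref{sec:generic}, and finite precision of Section~\ref{sec:bits}. Two proofs are deferred to the appendix.

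\section{Definitions and main theorem}\label{sec:main}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. A \emph{cube} is a closed axis-parallel cube with nonempty interior, and an \emph{$\epsilon$-cube} is a cube of side $\epsilon$. Parameters lie in $\RR^q$, and $\Omega=[-1,1]^q$. A property holds for \emph{generic} $W\in\RR^{qm}$ if it holds outside a semi-algebraic set of dimension less than $qm$.

\subsection{Mathematical background}
\paragraph{Real algebraic geometry}
A set is semi-algebraic if it is defined by a finite Boolean combination of polynomial equations and inequalities, and a function is semi-algebraic if its graph is. For $S\subseteq\RR^a\times\RR^n$ we write $S_z=\{u\mid (z,u)\in S\}$ for the fiber over $z$. We use the following standard facts about semi-algebraic sets and functions \cite{BPR,vdD}.
\begin{enumerate}
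\item[(F1)] Sets defined from semi-algebraic sets by first order formulas are semi-algebraic.
\item[(F2)] Dimension is additive on products and does not increase under semi-algebraic maps. If $S\subseteq Z\times\RR^n$ has all fibers of dimension at most $e$, then $\dim S\leq\dim Z+e$. For $e\geq 0$, the set $\{z\mid\dim S_z\geq e\}$ is semi-algebraic, of dimension at most $\dim S-e$. For a subset of $\RR^n$, having dimension less than $n$, empty interior, and measure zero are equivalent. (We set $\dim\emptyset=-\infty$.)
\item[(F3)] The boundary of a subset of $\RR^n$ has dimension less than $n$. A function on $\RR^n$ is $C^1$ outside a closed semi-algebraic set of dimension less than $n$.
\item[(F4)] The number of connected components of $S_z$ is bounded independently of $z$.
\end{enumerate}

\paragraph{Families of invariants}
Throughout, $G$ acts on a nonempty semi-algebraic set $\M\subseteq\RR^N$. A \emph{family of invariants} is a semi-algebraic function $p:\M\times\RR^q\to\RR$ such that each $p(\cdot,w)$ is $G$-invariant. We do not assume that $p$ is continuous. We define $P_W$ by \eqref{eq:P}, and for a pair $z=(x,y)$ we put
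$$\Delta_z(w)=\Delta_{x,y}(w)=p(x,w)-p(y,w).$$
Following \cite{DG}, $p$ is \emph{strongly separating} if the zero set of $\Delta_{x,y}$ has dimension less than $q$ whenever $x,y$ lie in different orbits. By (F2) this says that $\sup_Q|\Delta_{x,y}|>0$ for every cube $Q$. Here is the quantitative counterpart.

\begin{definition}
Let $\rho:\M\times\M\to[0,\infty)$ be any function. The family $p$ is \emph{stably separating} with respect to $\rho$ if for every cube $Q\subseteq\RR^q$ there is $\alpha_Q>0$ such that
$$\sup_{w\in Q}|\Delta_{x,y}(w)|\geq\alpha_Q\,\rho(x,y)\qquad\forall x,y\in\M.$$
\end{definition}

\begin{definition}\label{def:dom}
Let $\Omega'$ be a cube. We say that $W=(w_1,\ldots,w_m)$ \emph{$\epsilon$-dominates} the pair $(x,y)$ in $\Omega'$ if there is an $\epsilon$-cube $Q\subseteq\Omega'$ with
$$\|P_W(x)-P_W(y)\|_\infty\geq\sup_{w\in Q}|\Delta_{x,y}(w)|.$$
When $\Omega'$ is not mentioned it is $\Omega$.
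\end{definition}

\paragraph{The number of invariants}
Fix a semi-algebraic set $\M_0\subseteq\M$ which meets every orbit at least once, and let $D=\dim\M_0$. The choice $\M_0=\M$ is always allowed. We speak of the \emph{homogeneous case} if $D\geq1$, the set $\M_0$ is closed under multiplication by positive scalars, and for some $a$ we have $p(\lambda x,w)=\lambda^ap(x,w)$ for all $\lambda>0$, $x\in\M_0$ and $w$. Put
\begin{equation}\label{eq:k}
k=2D-1\ \text{ in the homogeneous case},\qquad k=2D\ \text{ otherwise}.
\end{equation}

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Let $p$ be a family of invariants, let $k$ be as in \eqref{eq:k}, and let $m>k$.
\begin{enumerate}
\item There is a constant $C$ such that for every $\epsilon\in(0,\frac12]$, if $W$ is uniformly distributed in $\Omega^m$, then
$$\PP\big(W\text{ $\epsilon$-dominates every pair in }\M\times\M\big)\geq1-C\epsilon^{m-k}.$$
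\item For generic $W\in\RR^{qm}$ there are $R,\epsilon>0$ such that $W$ $\epsilon$-dominates every pair in $[-R,R]^q$.
\item For any $\rho:\M\times\M\to[0,\infty)$ the following are equivalent:
\begin{enumerate}
\item $p$ is stably separating with respect to $\rho$;
\item $P_W$ is lower Lipschitz with respect to $\rho$ for generic $W\in\RR^{qm}$;
\item for some $m'$, the map $P_W$ is lower Lipschitz with respect to $\rho$ for a dense set of $W\in\RR^{qm'}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part 2 contains the main theorem of \cite{DG}. Indeed, if $P_W(x)=P_W(y)$ then $\Delta_{x,y}$ vanishes on a cube, and for a strongly separating family this puts $x$ and $y$ in one orbit.

The proof uses two lemmas. The first says that the bad parameters lie near a set of codimension $m-k$.

\begin{lemma}\label{lem:near}
Let $Z\subseteq\M\times\M$ be semi-algebraic, of dimension at most $k'<m$. There are sets $S_\epsilon\subseteq\RR^{qm}$, $\epsilon\in(0,\frac12]$, which are the fibers of a single semi-algebraic set, such that
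\begin{enumerate}
\item $\dim S_\epsilon\leq qm-(m-k')$;
\item if $W\in\Omega^m$ fails to $\epsilon$-dominate some $z\in Z$, then $\|W-W'\|_\infty\leq\epsilon$ for some $W'\in S_\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in Z$ define
\begin{align*}
A_{z,\epsilon}&=\{w\in\Omega\mid\text{every $\epsilon$-cube $Q\subseteq\Omega$ contains some $v$ with }|\Delta_z(v)|>|\Delta_z(w)|\},\\
E_{z,\epsilon}&=\partial A_{z,\epsilon}\ \cup\ \{w\in\RR^q\mid\Delta_z\text{ is discontinuous at }w\},
\end{align*}
and put
\begin{equation}\label{eq:S}
S_\epsilon=\{(w_1,\ldots,w_m)\mid\exists z\in Z\text{ such that }w_1,\ldots,w_m\in E_{z,\epsilon}\}.
\end{equation}
These are first order definitions, uniform in $z$ and $\epsilon$, so by (F1) the sets $S_\epsilon$ are the fibers of a semi-algebraic set. By (F3) we have $\dim E_{z,\epsilon}\leq q-1$. For fixed $\epsilon$, the set $\{(z,W)\mid z\in Z,\ W\in (E_{z,\epsilon})^m\}$ therefore has dimension at most $k'+m(q-1)$, by (F2). The same bound holds for its projection $S_\epsilon$. This proves the first claim.

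Next we show that \emph{every $\epsilon$-cube $Q\subseteq\Omega$ which meets $A_{z,\epsilon}$ also meets $E_{z,\epsilon}$}. Suppose that some $Q$ meets the first set and not the second. As $Q$ is connected and misses $\partial A_{z,\epsilon}$, it is contained in $A_{z,\epsilon}$. As $\Delta_z$ is continuous on $Q$, the function $|\Delta_z|$ attains its maximum over $Q$ at some $w^*$. But $w^*\in A_{z,\epsilon}$, so $Q$ contains a point $v$ with $|\Delta_z(v)|>|\Delta_z(w^*)|$. This is a contradiction.

Now suppose $W\in\Omega^m$ does not $\epsilon$-dominate $z$. Then every $\epsilon$-cube in $\Omega$ contains a point $v$ with $|\Delta_z(v)|>\max_i|\Delta_z(w_i)|$, and so all the $w_i$ belong to $A_{z,\epsilon}$. Each $w_i$ lies in an $\epsilon$-cube contained in $\Omega$, and by the previous paragraph this cube contains a point $w_i'\in E_{z,\epsilon}$. Then $W'=(w_1',\ldots,w_m')$ is as required.
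\end{proof}

The second lemma is a known type of volume estimate \cite{YC}. We prove it in the appendix, since we need the form of the constant. An \emph{axis-parallel flat} in $\RR^n$ is an affine subspace obtained by fixing some (possibly none) of the coordinates.

\begin{lemma}\label{lem:tube}
Let $S\subseteq\RR^n$ be semi-algebraic of dimension at most $e$, where $0\leq e<n$. Suppose its intersection with every axis-parallel flat has at most $B$ connected components. Then for $0<\delta\leq1$,
$$\operatorname{vol}\{u\in[-1,1]^n\mid\|u-u'\|_\infty\leq\delta\text{ for some }u'\in S\}\leq45^nB\,\delta^{n-e}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Whether $W$ dominates $z$ depends only on the function $\Delta_z$, and is unchanged when this function is multiplied by a positive number. By invariance it is enough to dominate the pairs in $Z=\M_0\times\M_0$, a set of dimension $2D$. In the homogeneous case we take instead
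$$Z=\{(x,y)\in\M_0\times\M_0\mid\|x\|^2+\|y\|^2=1\}.$$
This suffices because $\Delta_{\lambda z}=\lambda^a\Delta_z$, and pairs with $\Delta_z\equiv0$ are always dominated. Scaling gives a semi-algebraic bijection from $(0,\infty)\times Z$ onto $(\M_0\times\M_0)\setminus\{0\}$, so $\dim Z=2D-1$. In both cases $\dim Z=k$.

Take $S_\epsilon$ from Lemma~\ref{lem:near}. Apply (F4) once for each subset of the $qm$ coordinates, with $\epsilon$ and the values of these coordinates as parameters. We obtain a bound $B$, \emph{independent of $\epsilon$}, on the number of components of the intersection of $S_\epsilon$ with any axis-parallel flat. The set of $W\in\Omega^m$ which fail to $\epsilon$-dominate some pair is semi-algebraic, and by the two lemmas its volume is at most $45^{qm}B\epsilon^{m-k}$. Since $\Omega^m$ has volume $2^{qm}$, we may take
\begin{equation}\label{eq:C}
C=45^{qm}B.
\end{equation}

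\emph{Part 2.} The set of $W$ for which no suitable $R,\epsilon$ exist is semi-algebraic by (F1). Apply Part 1 to the family $p(x,Rw)$ and let $\epsilon\to0$. This shows that the set meets $[-R,R]^{qm}$ in measure zero, for every $R$. By (F2) its dimension is less than $qm$.

\emph{Part 3.} Assume (a), and let $W,R,\epsilon$ be as in Part 2. Let $Q_1,\ldots,Q_J$ be the $\frac\epsilon2$-cubes in $[-R,R]^q$ with vertices in $\frac\epsilon2\ZZ^q$. Every $\epsilon$-cube in $[-R,R]^q$ contains one of them. Hence for all $x,y$,
\begin{equation}\label{eq:grid}
\|P_W(x)-P_W(y)\|\geq\min_j\sup_{Q_j}|\Delta_{x,y}|\geq\big(\min_j\alpha_{Q_j}\big)\rho(x,y),
\end{equation}
which is (b). Clearly (b) implies (c). Finally assume (c), and let $Q$ be a cube. Some $W\in Q^{m'}$ satisfies \eqref{eq:lower} with a constant $\alpha>0$. Then $\sup_Q|\Delta_{x,y}|\geq\alpha\rho(x,y)/\sqrt{m'}$ for all $x,y$, which is (a).
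\end{proof}

\begin{remark}
The number $2D+1$ cannot be lowered in general. Take the trivial group, the family $p(x,w)=\langle x,w\rangle$, and let $\M$ be the $D$-skeleton of a simplex of dimension $2D+2$. By the van Kampen--Flores theorem \cite{Mat} there is no continuous injective map from $\M$ to $\RR^{2D}$. Proposition~\ref{prop:sharp} shows that $2D$ is optimal in the homogeneous case, and that the exponent $m-k$ cannot be increased.
\end{remark}

\begin{remark}
The only properties of semi-algebraic sets used in the proof are (F1)--(F4), and these hold in every o-minimal expansion of the real field \cite{vdD}. So Theorem~\ref{thm:main} remains true with `definable' in place of `semi-algebraic' throughout. This covers families built from exponentials, logarithms and sigmoids.
\end{remark}

\subsection{Using the main theorem}
We give two ways of verifying stable separation. The first concerns families which are polynomial in the parameter.

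\begin{proposition}\label{prop:poly}
Suppose that $p(x,w)=\sum_{j=1}^Jf_j(x)\phi_j(w)$, where the $\phi_j$ are linearly independent polynomials, and put $f=(f_1,\ldots,f_J)$. For $m>k$ and generic $W$ there are $\alpha,\beta>0$ with
$$\alpha\|f(x)-f(y)\|\leq\|P_W(x)-P_W(y)\|\leq\beta\|f(x)-f(y)\|\qquad\forall x,y\in\M.$$
\end{proposition}
\begin{proof}
The map $P_W$ is a linear function of $f$, which gives the upper bound. For each cube $Q$, the expression $\sup_Q|\sum_ja_j\phi_j|$ is a norm of $a\in\RR^J$, and so is equivalent to $\|a\|$. Thus $p$ is stably separating with respect to $\|f(x)-f(y)\|$, and Theorem~\ref{thm:main} applies.
\end{proof}

For instance, by the Cauchy--Binet formula, the $2nd+1$ invariants $\det(XW_i)$ used in \cite{DG} for $SL(d)$ reproduce, up to constant factors, the distances given by all $\binom nd$ maximal minors of $X$. Proposition~\ref{prop:poly} could also be proved by the projection argument behind \cite{BFJ}, since the normalized functions $\Delta_z$ lie on the compact unit sphere of a finite dimensional space. The next criterion needs no such compactness.

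\begin{proposition}\label{prop:gradient}
Suppose that for all $x,y\in\M$ we have $\|\nabla\Delta_{x,y}(w)\|\geq\rho(x,y)$ for almost every $w$. Then there is $\gamma>0$ such that for all $\epsilon>0$, all $\epsilon$-cubes $Q$, and all $x,y\in\M$,
$$\sup_Q|\Delta_{x,y}|\geq\gamma\,\epsilon\,\rho(x,y).$$
In particular $p$ is stably separating with respect to $\rho$.
\end{proposition}
\begin{proof}
Consider the restriction $\varphi(t)=\Delta_{x,y}(w+te_j)$ to a line in the $j$-th coordinate direction. Call $t$ \emph{regular} if on some neighborhood of $t$ the function $\varphi$ is $C^1$ and $\varphi'$ has constant sign (positive, negative or zero). By (F3), applied to $\varphi$ and to the sets $\{\varphi'>0\}$ and $\{\varphi'<0\}$, only finitely many points are not regular. By (F1) and (F4) there are fewer than $L$ of them, where $L$ does not depend on $x,y,w,j$. They cut the line into at most $L$ open intervals, on each of which $\varphi$ is $C^1$ and monotone. It follows that $\int_I|\varphi'|\leq2L\sup_I|\varphi|$ for every interval $I$.

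Integrating over the other $q-1$ coordinates of $Q$ and summing over $j$, we get
$$\epsilon^q\rho(x,y)\leq\int_Q\|\nabla\Delta_{x,y}\|\leq\sum_{j=1}^q\int_Q|\partial_j\Delta_{x,y}|\leq2qL\,\epsilon^{q-1}\sup_Q|\Delta_{x,y}|.$$
So we can take $\gamma=1/(2qL)$.
\end{proof}

\section{Stable invariants for compact groups}\label{sec:max}
In this section $G\leq O(N)$ is a compact group acting on $\M=\RR^N$, and
$$\rho_G(x,y)=\min_{g\in G}\|gx-y\|,\qquad c=N-\max_{v\in\RR^N}\dim(Gv).$$
Thus $\rho_G$ is the quotient metric, and $c\geq 1$ is the dimension of $\RR^N/G$. The \emph{max filter} \cite{CIMP} with template $w\in\RR^N$ is
$$h(x,w)=\max_{g\in G}\langle gx,w\rangle.$$
We write $H_W(x)=(h(x,w_1),\ldots,h(x,w_m))$ for the corresponding \emph{bank}. Let $\alpha(W)$ and $\beta(W)$ be the infimum and supremum of $\|H_W(x)-H_W(y)\|/\rho_G(x,y)$ over pairs in different orbits. The \emph{distortion} is $\kappa(W)=\beta(W)/\alpha(W)$, taken to be infinite if $\alpha(W)=0$.

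\subsection{Max filter banks}
\begin{theorem}\label{thm:max}
Let $G\leq O(N)$ be compact and let $m\geq2c$. For generic $W$, the bank $H_W$ is a bi-Lipschitz embedding of $(\RR^N/G,\rho_G)$ into $\RR^m$. Moreover, there is a constant $C'=C'(G,m)$ such that if the entries of $W$ are independent, and either all uniform in $[-1,1]$ or all standard Gaussian, then
$$\PP\big(\kappa(W)>t\big)\leq C'\,t^{-(m-2c+1)}\qquad\forall t>0.$$
\end{theorem}

\begin{proof}
A compact subgroup of $O(N)$ is a real algebraic set \cite{OV}. So $h$ is a family of invariants by (F1), with $q=N$. The Cauchy--Schwarz inequality and invariance give
\begin{equation}\label{eq:upper}
|h(x,w)-h(y,w)|\leq\|w\|\,\rho_G(x,y).
\end{equation}

Let $\mathfrak g$ be the Lie algebra of $G$, let $v$ have an orbit of maximal dimension, and put $\M_0=(\mathfrak gv)^\perp$. This is a linear subspace of dimension $c$. It meets every orbit: if $g$ maximizes $\langle gx,v\rangle$, then $0=\langle\xi gx,v\rangle=-\langle gx,\xi v\rangle$ for all $\xi\in\mathfrak g$, so $gx\in\M_0$. As $h(\lambda x,w)=\lambda h(x,w)$ for $\lambda>0$, we are in the homogeneous case, with $k=2c-1$.

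We next recall the gradient of a max filter \cite{CIMP}. Suppose $h(x,\cdot)$ is differentiable at $w$, and let $g$ attain the maximum there. The function $h(x,\cdot)-\langle gx,\cdot\rangle$ is nonnegative and vanishes at $w$, so $\nabla_wh(x,w)=gx$. Consequently, for almost every $w$ there are $g,g'\in G$ with
$$\|\nabla\Delta_{x,y}(w)\|=\|gx-g'y\|\geq\rho_G(x,y).$$
By Proposition~\ref{prop:gradient}, $h$ is stably separating with respect to $\rho_G$. Part 3 of Theorem~\ref{thm:main}, together with \eqref{eq:upper}, gives the first assertion.

If $W\in\Omega^m$ $\epsilon$-dominates every pair, then $\alpha(W)\geq\gamma\epsilon$ by Proposition~\ref{prop:gradient}, and $\beta(W)\leq\sqrt{mN}$ by \eqref{eq:upper}. Thus
\begin{equation}\label{eq:kappa}
\kappa(W)\leq K/\epsilon,\qquad\text{where }K=\sqrt{mN}/\gamma.
\end{equation}
Part 1 of Theorem~\ref{thm:main} with $\epsilon=K/t$ gives the tail bound for uniform entries and $t\geq2K$. Smaller $t$ are covered by enlarging $C'$.

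Finally, $\kappa(W)$ depends only on the direction of $W\in\RR^{Nm}$. If we condition the uniform law on $\Omega^m$ on the Euclidean unit ball, this direction has the same law as for Gaussian entries. Conditioning increases probabilities by at most a constant factor, so the Gaussian case follows.
\end{proof}

The following proposition, proved in the appendix, shows that no better bounds in terms of $c$ hold for all groups.

\begin{proposition}\label{prop:sharp}
Let $\ell\geq2$, and let $G=(S^1)^\ell$ act on $(\CC^2)^\ell$, the $j$-th circle multiplying the $j$-th copy of $\CC^2$. Here $c=3\ell$.
\begin{enumerate}
\item If $m=2c-1$, then $H_W$ fails to separate orbits for all $W$ in a nonempty open set.
\item If $m\geq2c$ and $W$ is uniform in $\Omega^m$, then there is $c_0>0$ such that $\PP(\kappa(W)>t)\geq c_0t^{-(m-2c+1)}$ for all large $t$.
\end{enumerate}
\end{proposition}

\subsection{Point clouds and circle actions}
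\paragraph{Orthogonal and special orthogonal invariance}
For $O(d)$ and $SO(d)$ acting on $\RR^{d\times n}$, $n\geq d$, full rank matrices have trivial stabilizer, so $c=nd-\binom d2$. Theorem~\ref{thm:max} gives a bi-Lipschitz embedding using $2nd-d(d-1)$ invariants, valid for point clouds of every rank. This is fewer than the $2nd+1$ invariants used for separation in \cite{DG}.

If $\sigma_1\geq\ldots\geq\sigma_d$ are the singular values of $XT^\top$, then $h(X,T)=\sigma_1+\ldots+\sigma_d$ for $O(d)$. For $SO(d)$ the last term is multiplied by the sign of $\det(XT^\top)$. Each invariant therefore costs $O(nd^2)$ operations and one $d\times d$ singular value decomposition. The same number of invariants works for $O(d)\times S_n$ and $SO(d)\times S_n$, although we make no claim about the cost of computing them.

\paragraph{Circle actions}
Let $S^1$ act on $\CC^n$ by $\operatorname{diag}(e^{ik_1\theta},\ldots,e^{ik_n\theta})$, where the $k_j$ are nonzero integers with no common factor. Such actions describe in-plane rotations of images in cryo-EM \cite{Q}. Here $c=2n-1$ and $\chi=\max_j|k_j|$, so the bound of \cite{Q} asks for more than $4(n-1)\max_j|k_j|$ templates. By Theorem~\ref{thm:max}, $4n-2$ suffice for all weights.

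\subsection{Separation without stability}
For infinite groups, the genericity assumption in Theorem~\ref{thm:max} cannot be replaced by injectivity. This answers Problem 19 of \cite{CIMP} in the negative.

\begin{proposition}\label{prop:counter}
Let $S^1$ act on $\CC^2\times\RR$ by $e^{i\theta}(a,b,t)=(e^{i\theta}a,e^{i\theta}b,t)$. For every $m\geq8$ there is a bank of $m$ max filters which separates orbits and is not lower Lipschitz with respect to $\rho_G$.
\end{proposition}
\begin{proof}
We use only templates of the form $(1,\bar\zeta,\Re\zeta)$ with $\zeta\in\CC\cong\RR^2$. For $x=(a,b,t)$ they give the family of invariants
$$p(x,\zeta)=|a+b\zeta|+t\Re\zeta.$$
The function $p(x,\cdot)$ determines the orbit of $x$. Indeed, $p(x,\zeta)/|\zeta|\to|b|\pm t$ as $\zeta\to\pm\infty$ along the real axis, which determines $t$. We then know $|a+b\zeta|^2=|a|^2+2\Re(\bar ab\zeta)+|b|^2|\zeta|^2$, and hence $|a|$, $|b|$ and $\bar ab$. These determine $(a,b)$ up to a common phase.

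The difference $p(x,\cdot)-p(y,\cdot)$ is continuous, and is real analytic on the complement of at most two points, which is connected. If it vanishes on a cube, it therefore vanishes identically. So $p$ is strongly separating. With $\M_0=\{(a,b,t)\mid a\in\RR\}$ we are in the homogeneous case with $k=7$, and by Theorem~\ref{thm:main} generic $\zeta_1,\ldots,\zeta_m$ give a bank which separates orbits.

Now let $x_s=(1,s,-s)$ for $s>0$. Then $\rho_G(x_s,x_0)\geq s$, while for every fixed $\zeta$,
$$p(x_s,\zeta)-p(x_0,\zeta)=|1+s\zeta|-1-s\Re\zeta=O(s^2)\qquad\text{as }s\to0.$$
Thus no finite bank of these templates is lower Lipschitz.
\end{proof}

\section{Generic separation}\label{sec:generic}
Dym and Gortler also show that $\dim(\M)+1$ invariants separate a generic point from all other orbits. For stably separating families this too holds with a Lipschitz bound.

\begin{theorem}\label{thm:generic}
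Let $p$ be stably separating with respect to $\rho$, and let $m\geq D+1$. For generic $W$ there is a $G$-stable semi-algebraic set $\N_W\subseteq\M$, with $\dim\N_W<\dim\M$, such that every $x\in\M\setminus\N_W$ has a constant $\alpha_x>0$ with
$$\|P_W(x)-P_W(y)\|\geq\alpha_x\,\rho(x,y)\qquad\forall y\in\M.$$
\end{theorem}
\begin{proof}
Call $(x,W)$ \emph{good} if there are $R,\epsilon>0$ such that $W$ $\epsilon$-dominates $(x,y)$ in $[-R,R]^q$ for all $y\in\M$. The set $\mathcal B$ of pairs $(x,W)$ which are not good is semi-algebraic.

Fix $x$. The proofs of Parts 1 and 2 of Theorem~\ref{thm:main} apply to $Z=\{x\}\times\M_0$, which has dimension $D<m$. They show that the fiber of $\mathcal B$ over $x$ has dimension at most $qm-1$. Hence $\dim\mathcal B\leq\dim\M+qm-1$. By (F2), the set $\N_W=\{x\mid(x,W)\in\mathcal B\}$ has dimension less than $\dim\M$ for generic $W$. It is $G$-stable because $\Delta_{gx,y}=\Delta_{x,y}$. For $x\notin\N_W$ the required inequality follows as in \eqref{eq:grid}.
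\end{proof}

\section{Computer numbers}\label{sec:bits}
A statement about generic parameters does not exclude that all parameters of a given bit length are bad. For polynomial families, \cite{DG} sketches a proof that this does not happen, and leaves the semi-algebraic case open. Lemma~\ref{lem:near} is insensitive to rounding, and so it settles this case. Let
$$\Gamma_b=\{-1+(2j+1)2^{-b}\mid j=0,\ldots,2^b-1\}$$
be the set of midpoints of $2^b$ equal subintervals of $[-1,1]$.

\begin{theorem}\label{thm:bits}
Let $p$ be a family of invariants whose graph is defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $r$, and let $m>k$. In Part 1 of Theorem~\ref{thm:main} one can take
$$\log_2C\leq(N+qm)^{O(1)}\log_2(2sr),$$
with an absolute constant in the exponent. With this $C$, Part 1 also holds for $W$ uniform in $\Gamma_b^{qm}$, whenever $2^{-b}\leq\epsilon\leq\frac12$. In particular, if $p$ is strongly separating and $0<\eta<1$, such a $W$ separates orbits with probability at least $1-\eta$ once $b\geq\log_2(C/\eta)/(m-k)$.
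\end{theorem}

We use two effective results from \cite[Chapters 14 and 7]{BPR}, in the following form.
\begin{enumerate}
\item[(E1)] A prenex formula with a bounded number of quantifier blocks, involving $\sigma$ polynomials of degree at most $\tau$ in a total of $\nu\geq2$ variables, is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(2\sigma\tau)^{\nu^{O(1)}}$.
\item[(E2)] A subset of $\RR^n$ defined by a quantifier-free formula in $\sigma$ polynomials of degree at most $\tau$ has at most $(2\sigma\tau)^{O(n)}$ connected components.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We first bound the number $B$ in \eqref{eq:C}. The set $E_{z,\epsilon}$ depends only on $\Delta_z$ up to a positive factor, and is empty when $\Delta_z\equiv0$. So the set $S_\epsilon$ in the proof of Theorem~\ref{thm:main} is unchanged if $Z$ is replaced by $\M\times\M$ in \eqref{eq:S}. In particular we need no description of $\M_0$, while $\M$ is a projection of the graph of $p$.

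The condition $w\in E_{z,\epsilon}$ is a formula of fixed logical shape. It has a bounded number of quantifier blocks, each of $O(q)$ variables, and uses a bounded number of copies of the graph of $p$ and $O(q)$ other polynomials of degree at most two. In the conjunction of $m$ copies of this formula, corresponding blocks can be merged. Thus $W\in S_\epsilon$ is expressed by a prenex formula with a bounded number of blocks, $O(N+qm)$ variables, and $O(m(s+q))$ polynomials of degree at most $2r$. Eliminate the quantifiers by (E1). Fixing $\epsilon$ and some coordinates of $W$ does not increase the number or the degrees of the resulting polynomials. So (E2) gives $\log_2B\leq(N+qm)^{O(1)}\log_2(2sr)$, and the same form of bound holds for $C=45^{qm}B$.

Now obtain $W$ by rounding a uniform point $U\in\Omega^m$ to the nearest point of $\Gamma_b^{qm}$. Then $W$ is uniform in $\Gamma_b^{qm}$, and $\|U-W\|_\infty\leq2^{-b}\leq\epsilon$. If $W$ fails to $\epsilon$-dominate some pair, then by Lemma~\ref{lem:near} the point $U$ is within $2\epsilon$ of a point of $S_\epsilon$. By Lemma~\ref{lem:tube} this has probability at most
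$$2^{-qm}\,45^{qm}B\,(2\epsilon)^{m-k}\leq C\epsilon^{m-k}.$$
For the last assertion take $\epsilon=2^{-b}$.
\end{proof}

As an example, the permutation invariants $\langle w^{(2)},\operatorname{sort}(X^\top w^{(1)})\rangle$ of \cite{DG} on $\RR^{d\times n}$ have $s\leq n!+n^2$ and $r=3$. So $2nd+1$ of them separate orbits with high probability when the number of bits is polynomial in $n$ and $d$. Similarly, by \eqref{eq:kappa}, the tail bound of Theorem~\ref{thm:max} holds for $b$-bit templates in the range $t\leq2^bK$. For polynomial families, and for separation alone, the bit count sketched in \cite{DG} is smaller than ours.

\section{Conclusion and future work}
For semi-algebraic families, the $2D+1$ generic invariants which guarantee separation also guarantee stability, as soon as any number of generic invariants from the family does. This yields bi-Lipschitz max filter embeddings of $\RR^N/G$, in twice the dimension of the quotient, for all compact groups.

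Our tail bound has the optimal exponent, but its constant comes from general bounds in real algebraic geometry and is very large. We do not obtain useful numerical bounds on the distortion. It would be interesting to find the true order of the distortion for specific actions, such as rotations of point clouds, when $m$ is a small multiple of $c$. A second problem is to find stably separating families which are cheap to evaluate for groups whose max filters are expensive.

\appendix
\section{Appendix: Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Tile $\RR^n$ by $\delta$-cubes with vertices in $a+\delta\ZZ^n$. Call the affine hull of a face of a tile a \emph{grid flat}, where a tile counts as a face of itself. The projection of $S$ to any set of more than $e$ coordinates has measure zero. So we can choose $a$ such that $S$ misses all grid flats of codimension greater than $e$.

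We count the tiles which meet $S\cap[-2,2]^n$. They all lie in $[-3,3]^n$. For each of them choose a face $F$ of least dimension among those which meet $S$, and let $\Lambda$ be its affine hull. Then $\Lambda$ has codimension $j\leq e$. By minimality $S$ misses the relative boundary of $F$. Thus $S\cap F$ is nonempty, open and closed in $S\cap\Lambda$, and so the relative interior of $F$ contains a connected component of $S\cap\Lambda$. Distinct faces have disjoint relative interiors, so each $\Lambda$ arises from at most $B$ faces.

At most $\binom nj(7/\delta)^j$ grid flats of codimension $j$ meet $[-3,3]^n$, and a face of codimension $j$ belongs to $2^j$ tiles. Hence the number of tiles is at most
$$B\sum_{j=0}^e\binom nj\Big(\frac{14}\delta\Big)^j\leq15^nB\,\delta^{-e}.$$
The set in the statement is covered by the concentric $3\delta$-cubes, whose total volume is at most $45^nB\delta^{n-e}$.
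\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $k=2c-1=6\ell-1$. We consider pairs $(x,y)$ whose $j$-th blocks are
$$x_j=(a_j,b_j),\quad y_j=(b_j',a_j'),\qquad a_j,a_j'\in\RR,\quad b_j,b_j'\in\CC,\quad a_1=1.$$
These pairs are parameterized by $z\in\RR^k$. Let $z_0$ be the point with $a_j=a_j'=1$ and $b_j=b_j'=0$ for all $j$. There $\rho_G(x,y)=\sqrt{2\ell}$, so $\rho_G(x,y)\geq1$ for $z$ near $z_0$. For a template $w$ with blocks $(u_j,v_j)$,
$$\Delta_z(w)=\sum_{j=1}^\ell\Big(|a_j\bar u_j+b_j\bar v_j|-|b_j'\bar u_j+a_j'\bar v_j|\Big).$$
Write $r_j=|u_j|$, $s_j=|v_j|$ and $\theta_j=\arg(u_j\bar v_j)$. Let $\Sigma$ be the set of templates for which all $r_j,s_j$ are positive and $\Delta_{z_0}(w)=\sum_j(r_j-s_j)=0$. For $w\in\Sigma$ the function $\Delta$ is jointly smooth near $(z_0,w)$. Up to sign, its $k$ partial derivatives in $z$ at $z_0$ are
$$r_2,\ldots,r_\ell,\qquad s_1,\ldots,s_\ell,\qquad r_j\cos\theta_j,\ \ r_j\sin\theta_j,\ \ s_j\cos\theta_j,\ \ s_j\sin\theta_j\quad(1\leq j\leq\ell).$$

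We claim that these functions are linearly independent on $\Sigma$. The angles vary freely on $\Sigma$, independently of the moduli. So in a linear relation, the coefficients of $1$, $\cos\theta_j$ and $\sin\theta_j$ vanish separately. Each coefficient is a linear form in $(r,s)$ which vanishes on an open subset of the hyperplane $\sum_j(r_j-s_j)=0$, and so is a multiple of $\sum_j(r_j-s_j)$. But the coefficient of $1$ does not involve $r_1$, and the others involve only two of the $2\ell\geq4$ variables. So all of them are zero, which proves the claim.

We can therefore choose $w_1^0,\ldots,w_k^0\in\Sigma$ such that the Jacobian of $z\mapsto(\Delta_z(w_i^0))_{i=1}^k$ at $z_0$ is invertible. After scaling, we may assume that they lie in the interior of $\Omega$. By the implicit function theorem there are an open neighborhood $\mathcal U\subseteq\Omega^k$ of $(w_1^0,\ldots,w_k^0)$ and a continuous function $z=z(w_1,\ldots,w_k)$ on $\mathcal U$, equal to $z_0$ at that point, such that
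\begin{equation}\label{eq:collision}
\Delta_z(w_1)=\ldots=\Delta_z(w_k)=0.
\end{equation}
Shrink $\mathcal U$ so that $z$ stays bounded, the corresponding pair has $\rho_G\geq1$, and $\|w_1\|\geq c_1$ for some $c_1>0$. This proves Part 1.

For Part 2, consider the segment of templates with $u_1=\tau\in[0,1]$, $v_1=\frac12$, and all other entries zero. On it $\Delta_{z_0}=\tau-\frac12$. Shrink $\mathcal U$ further, and let the real coordinates other than $\tau=\Re u_1$ vary in a small box. By continuity, $\Delta_z$ is still negative at $\tau=0$ and positive at $\tau=1$, so it has a zero on each of these parallel segments. The functions $\Delta_z$ are Lipschitz in $w$, uniformly for bounded $z$. By Fubini's theorem there is $c_2>0$ such that for all small $\epsilon$ and all $z\in z(\mathcal U)$, a uniform $w\in\Omega$ satisfies
$$\PP\big(|\Delta_z(w)|\leq\epsilon\big)\geq c_2\epsilon.$$
So with probability at least $\PP(\mathcal U)(c_2\epsilon)^{m-k}$ we have $(w_1,\ldots,w_k)\in\mathcal U$ and $|\Delta_z(w_i)|\leq\epsilon$ for all $i>k$, where $z=z(w_1,\ldots,w_k)$. On this event \eqref{eq:collision} gives $\alpha(W)\leq\sqrt m\,\epsilon$, while the pair $(w_1,0)$ shows that $\beta(W)\geq\|w_1\|\geq c_1$. Hence $\kappa(W)\geq c_1/(\sqrt m\,\epsilon)$. Taking $\epsilon=c_1/(2\sqrt m\,t)$ completes the proof.
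\end{proof}

\end{document}
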